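# Bounded Regression with Oblivious Corruptions Reduces to Regression with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators that stay consistent when an oblivious adversary corrupts the responses have mostly been designed one model at a time. We show that a black-box reduction supplies them. Let the covariates be i.i.d. from any distribution and let the regression function be bounded. Let the additive errors be independent of the covariates and otherwise arbitrary, except that a known fraction $\alpha$ of them lie in an interval of known length $2\sigma$. We prove that the function can be learned, up to an additive constant, in time polynomial in $\sigma$ and $1/\alpha$ if and only if it can be learned under Gaussian noise in time polynomial in the noise level.

The reduction rewrites the responses in polynomially many ways, one of which is close in total variation to uncorrupted Gaussian data. We show that the exponent of this polynomial is optimal up to a constant factor. Under a moment equivalence condition and a polynomial margin in the sample size, iterating the reduction recovers the Gaussian error rate at noise level $\sigma/\alpha$, up to logarithms. The main tool is an inequality between the coefficients of a polynomial and its values weighted by a characteristic function.

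## 1 Introduction

Robust regression asks for the relation between covariates and responses when some responses have been altered by arbitrary amounts. Bhatia, Jain, Kamalaruban and Kar [1] studied the model

$$\mathbf y=X^\top\mathbf w^*+\mathbf b^*+\boldsymbol\xi, \tag{1}$$

where the design $X$ and the noise $\boldsymbol\xi$ are Gaussian and the sparse vector $\mathbf b^*$ is chosen without seeing the data. They showed that a small constant fraction of such *oblivious* corruptions does not prevent efficient, consistent estimation. They pointed to larger fractions, sparse models and non-Gaussian designs as the next problems.

Later work has treated these and other models, each with its own estimator and analysis. This leaves a general question about the model

$$y_i=f^*(x_i)+\eta_i, \tag{2}$$

in which the function class and the covariate distribution are arbitrary and $\boldsymbol\eta$ collects both noise and corruptions. *If a regression problem can be solved efficiently under Gaussian noise, can it be solved efficiently under oblivious corruptions?*

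For classification, Kearns [11] showed that every statistical query algorithm can be made tolerant to random label flips. The only unknown there is the flip rate, which can be guessed. In (2), the unknown is an entire distribution. It may be asymmetric, its moments may be arbitrarily large, and its characteristic function may vanish. Estimating it appears to require the function that we are trying to learn.

We answer the question affirmatively for all bounded models with i.i.d. covariates and for all algorithms, statistical query or not. The algorithm must tolerate Gaussian noise of any level at a cost polynomial in that level. Recovery is up to an additive constant, which (2) does not identify.

**Table 1:** Polynomial-time results for oblivious corruptions.

| Paper | Model | Covariates | Errors |
|---|---|---|---|
| Bhatia et al. [1] | Linear | Gaussian | Small fraction corrupted |
| d'Orsi et al. [4] | Linear | Gaussian, or well spread | Symmetric in the second case |
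| d'Orsi et al. [6] | Signals with sum-of-squares certificates | Fixed (denoising) | Symmetric |
| Diakonikolas et al. [7] | Generalized linear, known link | Any bounded law | No symmetry needed |
| **This paper** | **Any bounded model learnable under Gaussian noise** | **Any law** | **No symmetry needed** |

## 2 Related Works

We compare earlier results along three lines.

1. (Model) Which regression functions and covariate distributions are covered?
2. (Errors) How small may the clean fraction $\alpha$ be, and must the errors be symmetric or have a known law? Note that [1] uses $\alpha$ for the corrupted fraction.
3. (Method) Does the result analyze one estimator, or does it convert arbitrary estimators?

For linear models, consistency was also established in [2, 3]. For Gaussian designs, d'Orsi, Novikov and Steurer [4] obtained the optimal error $O(\sigma\alpha^{-1}\sqrt{d/n})$ once $n\gtrsim d/\alpha^2$. Sparse regression and PCA were treated in [5]. Statistical query lower bounds suggest that efficient algorithms need the quadratic dependence on $1/\alpha$ even when $\sigma=0$ [9]. Compton and Schramm [10] study linear estimators that adapt to unknown symmetric noise.

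The most general robust results that we know are [6, 7, 8]. They treat sum-of-squares relaxations under symmetric noise, generalized linear models, and first-order optimization with obliviously corrupted gradients. Each concerns a particular family of methods.

*Reductions between noise models*: The closest work in spirit is that of Cai and Zhou [12]. They use local medians to turn regression with unknown noise into approximately Gaussian regression, to which any Gaussian procedure applies. This relies on a smooth function observed on a grid, so that neighbouring responses have nearly equal means. Grama and Nussbaum [13] prove asymptotic equivalence to Gaussian regression for smooth functions and known noise.

Lou, Bresler and Pananjady [14] transform single observations from specific known location families into Gaussian ones, using signed kernels and rejection sampling. Our kernel follows that idea, and the search over guesses follows [11]. The new difficulty is to show that a constant number of guessed parameters suffices for every error distribution.

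## 3 Our Contributions

Fix any $\varepsilon\in(0,1]$, and suppose that $|f^*|\le B$.

- **Gaussianization (Theorem 4).** We construct $(m/\alpha)^{O(1/\varepsilon)}$ randomized maps of the real line. For randomly placed errors, one of the maps turns $m$ corrupted responses into nearly Gaussian ones with the correct means. The new noise level is $\widetilde O((\sigma+m^\varepsilon B)/\alpha)$. This holds for every fixed design.
- **Equivalence (Theorem 5 and Corollary 6).** For i.i.d. covariates, a good output can be selected using corrupted data alone. For bounded models, polynomial-time learning up to a constant under oblivious corruptions is therefore equivalent to polynomial-time learning under Gaussian noise.
- **Rates (Theorem 8).** Suppose that the Gaussian estimator has error $\rho S$ at noise level $S$ and satisfies a moment equivalence condition. If $\rho$ is polynomially smaller than $\alpha$ and the signal has polynomial size, we obtain error $\widetilde O(\rho\sigma/\alpha)$.
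- **A lower bound (Theorem 12).** Any Gaussianization to noise level $m^\varepsilon B$ needs $m^{\Omega(1/\varepsilon)}$ outputs for small $\varepsilon$, even if only one percent of the responses are corrupted.

**Discussion on Problem Setting**: Tolerance to very weak Gaussian noise is unlikely to be a sufficient hypothesis. Parities can be learned under such noise by rounding and linear algebra. Under two-sided geometric errors, the same problem is exactly learning parity with noise.

The running time of our reduction is a polynomial of high degree, and we make no claim of practicality. For linear regression with Gaussian designs, [4] remains sharper by logarithms in the error and by a small power in the sample size.

**Paper Organization**: Section 4 formulates the problem and Section 5 describes the algorithm. Sections 6 and 7 state the guarantees and the lower bound. The appendices contain the proofs.

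## 4 Problem Formulation

A *model* $\mathcal M$ is a set of pairs $(D,f)$, where $D$ is a distribution and $f$ is a real function on its domain. For an unknown $(D,f^*)\in\mathcal M$, we observe i.i.d. covariates $x_1,\dots,x_n\sim D$ and the responses (2).

**Definition 1** (Concentration). *A vector $\boldsymbol\eta\in\mathbb R^n$ is $(\alpha,\sigma)$-concentrated if some interval of length $2\sigma$ contains at least $\alpha n$ of its entries.*

We assume that $\boldsymbol\eta$ is a fixed $(\alpha,\sigma)$-concentrated vector and that $\alpha$ and $\sigma$ are known. Random errors independent of the covariates are covered by conditioning. In model (1) with $k$ corruptions and noise variance $\sigma^2$, the vector $\mathbf b^*+\boldsymbol\xi$ is $(\frac{n-k}{2n},\sigma)$-concentrated with probability $1-e^{-\Omega(n-k)}$.

Adding a constant to $\boldsymbol\eta$ preserves concentration. We therefore measure error by $\mathrm{sd}(g-f^*)$, the standard deviation under $D$. For linear functions and covariance $\Sigma$, this is $\|\Sigma^{1/2}(\mathbf w-\mathbf w^*)\|_2$. For a real vector $\mathbf v$, we write $s(\mathbf v)$ for its empirical standard deviation, normalized by its length, and $\mathrm{osc}(\mathbf v)=\max_i v_i-\min_i v_i$.

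Throughout, $\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$ are fixed, and $m\ge2$ is a batch size. Constants $C$ and the $O(\cdot)$ notation may depend on $\varepsilon$ and $\delta$, except in exponents. We count real arithmetic, elementary functions and Gaussian sampling at unit cost.

An estimator $\mathcal A$ *has error $\beta$ at level $S$* if the following holds for every $(D,f)\in\mathcal M$. Given $S$ and $m$ samples with i.i.d. $\mathcal N(0,S^2)$ errors, it returns $g$ with $\|g-f\|_{L^2(D)}\le\beta$ with probability at least $1-\delta$. On every input it stops within its time bound and returns an efficiently evaluable function.

The next condition is used only in Theorem 8.

**Definition 2** (Regularity). *For $\Lambda\ge1$, the estimator $\mathcal A$ is $\Lambda$-regular if the following holds with $p=\max(4,\ln m)$. Whenever $(D,f)\in\mathcal M$ and $g$ is zero or an output of $\mathcal A$ on any input, the function $\Delta=f-g$ satisfies*
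$$\|\Delta-\mathbb E\Delta\|_{L^p(D)}\le\Lambda\,\mathrm{sd}(\Delta)<\infty .$$

## 5 GAS: A Gaussianize-and-Select Approach to Robust Regression

Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. The density of $\mathcal N(\mu,1)$ relative to $\mathcal N(0,1)$ is

$$e^{\mu\zeta-\mu^2/2}=1+\sum_{j\ge1}\frac{\mu^j}{j!}\mathrm{He}_j(\zeta). \tag{3}$$

When $|\mu|\le m^{-\varepsilon}$, only $O(1/\varepsilon)$ of these terms can be detected from $m$ samples. It thus suffices to have bounded, nearly unbiased estimates of the first few powers of $\theta$ from a single response $y=\theta+\eta$.

The mean of $e^{\mathrm ity}$ is $e^{\mathrm it\theta}$ times one unknown number, the characteristic function of the errors at $t$. We guess this number at a few frequencies and extract the powers of $\theta$ by interpolation.

Let $J=\lceil1/\varepsilon\rceil$. Let $N(\alpha)$ be the least positive integer $N$ with

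$$\alpha N\ge 8^{J+1}\ln(eN), \tag{4}$$

so that $N(\alpha)=O(\alpha^{-1}\log(2/\alpha))$. Given $N$ and a scale $L>0$, put

$$\omega=\frac1{NL},\qquad K=C_0\sqrt{\ln m},\qquad S=KNL, \tag{5}$$

where $C_0$ is sufficiently large in terms of $\varepsilon$ and $\delta$. Let $H_j(\zeta)$ be $\mathrm{He}_j(\zeta)\mathbf 1\{|\zeta|\le2\sqrt{\ln m}\}$ minus its mean under $\mathcal N(0,1)$. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients.

**Definition 3** (Guesses). *A guess $\gamma$ consists of distinct integers $r_0,\dots,r_J\in[-N,N]$ and numbers $p_0,\dots,p_J\in m^{-1/2}(\mathbb Z+\mathrm i\mathbb Z)$ with $|p_k|\le3$. Let $\ell_k(t)=\sum_j\ell_{kj}t^j$ be the Lagrange basis polynomials of the nodes $r_k$. The guess is admissible if $\|\ell_k\|_1\le2^J|p_k|$ for every $k$. For an admissible guess, define*

$$c_j(y)=\mathrm{Re}\Big(\mathrm i^{-j}\sum_{k=0}^J\frac{\ell_{kj}}{p_k}e^{\mathrm ir_k\omega y}\Big),\qquad q(\zeta\mid y)=1+\sum_{j=1}^J\frac{c_j(y)}{K^j}H_j(\zeta). \tag{6}$$

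*The randomized map $T_\gamma$ sends $y$ to $S\zeta$, where $\zeta$ has density $q(\cdot\mid y)$ relative to $\mathcal N(0,1)$.*

Admissibility gives $|c_j|\le(J+1)2^J$. Each $H_j$ has mean zero and is bounded by $(\ln m)^{j/2}$ times a constant depending only on $J$. For large $C_0$, the function $q(\cdot\mid y)$ is therefore a density with values in $[1/2,3/2]$, and rejection sampling draws from it in $3/2$ expected trials. There are at most $(147Nm)^{J+1}$ guesses.

To choose among candidate functions, we use a validation batch and the score

$$\mathrm{score}(g)=\max_{1\le r\le N}\ r\,\Big|\frac1m\sum_{i=1}^m e^{\mathrm ir\omega(y_i-g(x_i))}\Big|. \tag{7}$$

At a fixed frequency, this is the functional least squares criterion of Chambers and Heathcote [15].

---

**Algorithm 1** GAS: Gaussianize and Select

**Input:** $n\ge 2m$ samples, an estimator $\mathcal A$, parameters $\alpha,\sigma,B$

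1. Shuffle the samples. Take disjoint training and validation batches of size $m$.
2. Set $N=N(\alpha/2)$ and $L=\max(\sigma,4m^\varepsilon B)$. Define $\omega$ and $S$ by (5).
3. For each admissible $\gamma$, run $\mathcal A$ at level $S$ on the training pairs $(x_i,T_\gamma(y_i))$. Clip its output to $[-B,B]$.
4. **Return** the clipped output with the largest score (7).

---

**Iterated GAS**: A preliminary estimate can be subtracted before Gaussianizing and added back afterwards. This replaces $B$ by the size of the residual.

Fix a constant $a>0$ and let $R=\lceil(a+1)/\varepsilon\rceil+1$. Shuffle the data, and set $N=N(\alpha/2)$ and $g_0=0$. Round $t=1,\dots,R$ uses two new batches of size $m$, the scale $L=L_t=\sigma m^{(R-t)\varepsilon}$ and the radius $b=m^{-\varepsilon}L$.

1. For each $c\in b\mathbb Z$ with $|c|\le m^{a+1}\sigma+b$, put $h_c=g_{t-1}-g_{t-1}(x_1)+c$, where $x_1$ is the round's first training covariate.
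2. For each such $c$ and each admissible $\gamma$, run $\mathcal A$ with the training responses $h_c(x_i)+T_\gamma(y_i-h_c(x_i))$.
3. Discard each output $g$ for which $g-g_{t-1}$ has oscillation above $L/2$ on the validation covariates.
4. Let $g_t$ be the remaining output with the largest score, or $g_{t-1}$ if none remains.

## 6 Consistency Guarantees for GAS

**Theorem 4.** *Let $N=N(\alpha)$ and $L\ge\max(\sigma,m^\varepsilon B)$, and define $S$ by (5). For every $(\alpha,\sigma)$-concentrated $\boldsymbol\eta\in\mathbb R^m$, there is an admissible guess $\gamma$, depending only on the multiset of its entries, with the following property. Let $\boldsymbol\theta\in[-B,B]^m$ be arbitrary, let $\pi$ be a uniformly random permutation, and let $z_i=T_\gamma(\theta_i+\eta_{\pi(i)})$, using independent randomness for each $i$. Then*

$$d_{\rm TV}\big(\mathrm{Law}(\mathbf z),\ \mathcal N(\boldsymbol\theta,S^2I_m)\big)\le\delta/10 .$$

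No structure is assumed of $\boldsymbol\theta$, and no response is discarded. Since the conclusion is in total variation, every guarantee proved for Gaussian noise carries over to the correct guess.

**Theorem 5.** *Suppose that $|f|\le B$ throughout $\mathcal M$, and that $\mathcal A$ has error $\beta$ at the level used by Algorithm 1, which satisfies*

$$S=O\Big(\frac{\sigma+m^\varepsilon B}{\alpha}\,\log\frac2\alpha\,\sqrt{\log m}\Big).$$

*For every $(\alpha,\sigma)$-concentrated error vector, with probability at least $1-2\delta$, the output $\hat g$ of Algorithm 1 satisfies*
$$\mathrm{sd}(\hat g-f^*)\le C\big(\beta+S/\sqrt m\big).$$
*The algorithm makes at most $C(m/\alpha)^{O(1/\varepsilon)}$ calls to $\mathcal A$.*

The noise level $S$ grows with $m$, but only as an arbitrarily small power. This gives our main conclusion.

**Corollary 6.** *Let $(\mathcal M_d)_{d\ge1}$ be models with $|f|\le1$, and let $S,\sigma\ge1$ and $\beta\le1$. The following are equivalent, each being required for every fixed $\delta>0$.*

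*(a) Under $\mathcal N(0,S^2)$ errors, some algorithm achieves $\|g-f^*\|_{L^2(D)}\le\beta$ with probability $1-\delta$, using $\mathrm{poly}(d,S,1/\beta)$ samples and time.*

*(b) Under all $(\alpha,\sigma)$-concentrated errors, some algorithm achieves $\mathrm{sd}(g-f^*)\le\beta$ with probability $1-\delta$ from any $n\ge\mathrm{poly}(d,\sigma,1/\alpha,1/\beta)$ samples, in time $\mathrm{poly}(n)$.*

A counterpart of Kearns's theorem follows. It covers every correlational statistical query algorithm, which is the case $j_0=1$.

**Corollary 7.** *Let $|f|\le1$. Suppose that a polynomial-time algorithm learns $\mathcal M_d$ to $L^2$ error $\beta$ from queries $\mathbb E[h(x)f^*(x)^j]$, answered to inverse polynomial tolerance. Here $|h|\le1$, $h$ is efficiently evaluable, and $0\le j\le j_0$ for a constant $j_0$. Then statement (b) of Corollary 6 holds.*

Iteration removes the term $m^\varepsilon B$ from the noise level. In the next theorem, constants may also depend on $a$.

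**Theorem 8.** *Let $\sigma>0$ and $\|f^*\|_{L^2(D)}\le m^a\sigma$. Suppose that $\mathcal A$ is $\Lambda$-regular and has error $\rho S$ at every level $S\ge\sigma$, where*

$$\Lambda\le m^{1/5},\qquad\rho\ge m^{-1/2},\qquad\Lambda\rho\le\alpha m^{-3\varepsilon}.$$

*If $m\ge C$ and $n\ge2Rm$, then Iterated GAS makes $\mathrm{poly}(m)$ calls to $\mathcal A$. For every $(\alpha,\sigma)$-concentrated error vector, with probability at least $1-2R\delta$,*

$$\mathrm{sd}(g_R-f^*)\le C\rho\,\frac\sigma\alpha\,\log\frac2\alpha\,\sqrt{\log m}.$$

The factor $\sigma/\alpha$ cannot be improved in general. For $\alpha\le1/2$ and large $\alpha n$, Gaussian errors whose level is a small constant times $\sigma/\alpha$ are themselves $(\alpha,\sigma)$-concentrated with high probability.

As an example, suppose that the centered linear forms of $x$ are sub-Gaussian at the scale of their standard deviations. Then affine functions have $\Lambda=O(\sqrt{\log m})$ and least squares has $\rho=O(\sqrt{d/m})$. For signals of polynomial size, Theorem 8 gives error $\widetilde O(\sigma\alpha^{-1}\sqrt{d/m})$ whenever $d\le\alpha^2m^{1-7\varepsilon}$. Neither the design nor the errors need be symmetric. Any sparse or low-rank estimator can replace least squares, with its own $\rho$. Polynomials of bounded degree in Gaussian covariates also have polylogarithmic $\Lambda$, by hypercontractivity.

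The analysis has two parts.

**Gaussianization**: The characteristic function of the errors may be tiny at most frequencies, and the useful frequencies may be clustered. The next lemma shows that stable interpolation is nevertheless possible. The Mahler measure of $P(t)=c\prod_l(t-z_l)$ is $\mathsf M(P)=|c|\prod_l\max(1,|z_l|)$.

**Lemma 9.** *Let $N$ satisfy (4). Let $\nu$ be a probability measure on $\mathbb R$ that gives mass at least $\alpha$ to an interval of length $2/N$, and let $\varphi$ be its characteristic function. Every nonzero complex polynomial $P$ of degree at most $J$ satisfies*

$$2^{-J}\|P\|_1\le\mathsf M(P)\le\max_{r\in\mathbb Z,\ |r|\le N}|\varphi(r)P(r)| .$$

**Lemma 10.** *In the setting of Theorem 4, there is an admissible guess, depending only on the multiset of errors, such that for all $|\theta|\le B$ and $1\le j\le J$,*

$$\Big|\frac1m\sum_{l=1}^mc_j(\theta+\eta_l)-\frac{(\omega\theta)^j}{j!}\Big|\le\frac{3(J+1)2^J}{\sqrt m}.$$

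**Selection**: The score finds a good candidate without identifying the correct guess.

**Lemma 11.** *Let $\boldsymbol\eta\in\mathbb R^m$ be $(\alpha,\sigma)$-concentrated, $N=N(\alpha)$ and $L\ge\sigma$. Let $y_i=\theta_i+\eta_{\pi(i)}$ for a uniformly random permutation $\pi$. Fix $M$ vectors $\mathbf g\in\mathbb R^m$, each with $\mathrm{osc}(\boldsymbol\theta-\mathbf g)\le L$. With probability at least $1-\delta/10$, any maximizer $\hat{\mathbf g}$ of (7) among them satisfies*

$$s(\boldsymbol\theta-\hat{\mathbf g})\le C\Big(\min_{\mathbf g}s(\boldsymbol\theta-\mathbf g)+NL\sqrt{\frac{\ln(40NM/\delta)}m}\Big).$$

## 7 A Lower Bound on the Number of Guesses

The trade-off in Theorem 4 between the noise level and the number of guesses is unavoidable, even with unlimited computation.

**Theorem 12.** *Fix an integer $J\ge1$ and $\kappa\in(0,1/2)$. Let $m$ be large and let $1\le S\le m^{1/(4J)}$. Suppose that a randomized procedure maps $\mathbf y\in\mathbb R^m$ to vectors $\mathbf z^1,\dots,\mathbf z^M$ with the following guarantee. For every $\boldsymbol\theta\in[0,1]^m$ and every $\boldsymbol\eta$ with at most $\kappa m$ nonzero entries, there is an index $l$ such that, on the input $y_i=\theta_i+\eta_{\pi(i)}$ with $\pi$ uniform, the law of $\mathbf z^l$ is within total variation distance $1/4$ of $\mathcal N(\boldsymbol\theta,S^2I_m)$. Then*

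$$M\ge\tfrac12\big(\kappa/(2J)\big)^Jm^{J/5}.$$

In particular, polynomially many outputs cannot achieve noise level $m^{o(1)}B$.

# Supplementary Material

## A Concentration Bounds

We record two standard estimates, with proofs.

**Lemma 13.** *Let $\mathbf v,\mathbf u\in\mathbb C^m$ have means $\bar v,\bar u$, and suppose that $|u_i|\le1$ and $\frac1m\sum_i|v_i-\bar v|^2\le V^2$. For a uniformly random permutation $\pi$ and $x>0$, with probability at least $1-4e^{-x}$,*

$$\Big|\frac1m\sum_iv_iu_{\pi(i)}-\bar v\bar u\Big|\le6V\sqrt{x/m}.$$

*Proof.* Reveal $\pi(1),\pi(2),\dots$ in order. For $i<m$, the Doob martingale of $\sum_iv_iu_{\pi(i)}$ has increment $w_iD_i$, where

$$w_i=v_i-\frac1{m-i}\sum_{l>i}v_l,\qquad D_i=u_{\pi(i)}-\mathbb E[u_{\pi(i)}\mid\pi(1),\dots,\pi(i-1)].$$

The last increment is zero, and $|D_i|\le2$. The Helmert identity $\sum_{i<m}\frac{m-i}{m-i+1}|w_i|^2=\sum_i|v_i-\bar v|^2$ gives $\sum|w_i|^2\le2mV^2$. By Azuma's inequality, the real and imaginary parts of the total deviation each exceed $4V\sqrt{mx}$ in absolute value with probability at most $2e^{-x}$. ∎

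**Lemma 14.** *Let $\Delta$ have variance $v>0$ under $D$, and let $W=(\Delta(x)-\Delta(x'))^2/2$ for independent $x,x'\sim D$. The empirical variance of $\Delta$ on $m$ i.i.d. points is at least $v/6$, except with probability $\exp(-mv^2/(24\,\mathbb EW^2))$.*

*Proof.* Form $h=\lfloor m/2\rfloor\ge m/3$ disjoint pairs of points, giving independent copies $W_l$ of $W$ with mean $v$. The empirical variance is at least $\frac1m\sum_lW_l$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, the Chernoff method gives $\Pr(\sum_lW_l\le hv/2)\le\exp(-hv^2/(8\,\mathbb EW^2))$. ∎

**Batches.** After shuffling, the covariates are still i.i.d. and are independent of the shuffle. We condition on the multiset of errors in each batch. The orders of the errors within the batches are then uniform, mutually independent and independent of the covariates. By the Chernoff bound for sampling without replacement, each batch is $(\alpha/2,\sigma)$-concentrated except with probability $e^{-\alpha m/8}$.

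## B Consistency Proofs for GAS

### Proof of Theorem 4

Take the guess from Lemma 10 and put $\zeta_i=z_i/S$. All densities and $L^2$ norms in this proof are relative to $\mathcal N(0,1)$. The constants $C_J$ depend only on $J$, and not on $C_0$. Define

$$\bar c_{ij}=\frac1m\sum_lc_j(\theta_i+\eta_l),\qquad q_i=1+\sum_{j=1}^J\bar c_{ij}K^{-j}H_j .$$

Each $q_i$ is an average of densities of the form (6), so $q_i\ge1/2$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives, for any density $u$,

$$\mathrm{KL}(u\,\|\,q_i)\le2\|u-q_i\|_2^2. \tag{8}$$

Let $Q$ be the product of the laws with densities $q_i$. We compare both the target law and the actual law with $Q$.

*The target law.* Let $\mu_i=\theta_i/S=\omega\theta_i/K$, and let $u_i$ be the density (3) with mean $\mu_i$. Note that $|\omega\theta_i|\le m^{-\varepsilon}$ and $\|H_j\|_2\le\|\mathrm{He}_j\|_2=\sqrt{j!}$.

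The function $\mathrm{He}_j-H_j$ is the centered version of $\mathrm{He}_j\mathbf 1\{|\zeta|>2\sqrt{\ln m}\}$. By Cauchy–Schwarz,

$$\|\mathrm{He}_j-H_j\|_2\le\|\mathrm{He}_j\|_4\,(2m^{-2})^{1/4}\le C_Jm^{-1/2}.$$

The terms of (3) with $j>J$ have total squared norm $\sum_{j>J}\mu_i^{2j}/j!\le2(mK)^{-2}$. Together with Lemma 10, these bounds give $\|u_i-q_i\|_2\le C_J/(K\sqrt m)$. Summing (8) over $i$,

$$\mathrm{KL}\big(\mathcal N(\boldsymbol\theta/S,I_m)\,\|\,Q\big)\le C_J/K^2. \tag{9}$$

*The actual law.* We use the chain rule, as Stam [16] does for sampling without replacement. See [17] for sharper results on permutation mixtures.

Given $\pi(1),\dots,\pi(i-1)$, the variable $\zeta_i$ is independent of $\zeta_1,\dots,\zeta_{i-1}$. Its conditional density is $\hat q_i=1+\sum_j\hat c_{ij}K^{-j}H_j$, where $\hat c_{ij}$ is the average of $c_j(\theta_i+\eta_l)$ over the $m-i+1$ unused indices $l$. These indices form a uniformly random subset and $c_j$ is bounded, so

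$$\mathbb E(\hat c_{ij}-\bar c_{ij})^2\le\frac{C_J}{m-i+1}.$$

The chain rule, convexity of the divergence and (8) now give

$$\mathrm{KL}\big(\mathrm{Law}(\boldsymbol\zeta)\,\|\,Q\big)\le\sum_{i=1}^m\mathbb E\,\mathrm{KL}(\hat q_i\,\|\,q_i)\le\frac{C_J\ln(em)}{K^2}. \tag{10}$$

By (9), (10) and Pinsker's inequality, the total variation distance in the theorem is at most $C_J/C_0$. This is at most $\delta/10$ for large $C_0$. ∎

### Proof of Theorem 5

If $\alpha m<8\ln(20/\delta)$, then $S/\sqrt m\ge B/C$. The claim is then trivial, because the error never exceeds $2B$.

Otherwise, both batches are $(\alpha/2,\sigma)$-concentrated except with probability $\delta/10$. Also, the number $M$ of candidates satisfies $\ln(NM)\le C\ln m$.

Condition on the training covariates and apply Theorem 4 with $\theta_i=f^*(x_i)$. For one guess, the input to $\mathcal A$ is within total variation distance $\delta/10$ of a Gaussian sample at level $S$. Clipping cannot increase the $L^2$ error. Hence, except with probability $\delta+\delta/10$, some candidate $g^\circ$ has $\|g^\circ-f^*\|_{L^2(D)}\le\beta$.

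Now condition on the candidates, and evaluate $s(\cdot)$ on the validation covariates. Each of the following statements fails with probability at most $\delta/10$.

1. By Markov's inequality, $s(g^\circ-f^*)^2\le10\beta^2/\delta$.
2. Every candidate has $\mathrm{osc}(g-f^*)\le4B\le L$. Lemma 11 therefore gives $s(\hat g-f^*)\le C\big(s(g^\circ-f^*)+S/\sqrt m\big)$.
3. For $\Delta=g-f^*$, Lemma 14 applies with $\mathbb EW^2\le8B^2v$. A union bound shows that every candidate satisfies
$$\mathrm{sd}(g-f^*)^2\le6\,s(g-f^*)^2+192B^2\ln(10M/\delta)/m .$$

The last term is at most $CS^2/m$. Combining the three statements proves the error bound, and the total failure probability is below $2\delta$. ∎

### Proofs of Corollaries 6 and 7

*(a) implies (b).* Use the algorithm in (a) with failure probability $\delta/2$. Suppose that it needs at most $(2dS/\beta')^c$ samples for error $\beta'$, where $c\ge1$. Choose $\varepsilon=1/(4c)$, $m=\lfloor n/2\rfloor$ and $\beta'=\beta/(2C)$, with $C$ from Theorem 5.

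The level in that theorem is $S=O(\sigma\alpha^{-2}m^\varepsilon\sqrt{\log m})$. The required sample size is therefore at most

$$\mathrm{poly}(d,\sigma,1/\alpha,1/\beta)\cdot m^{1/4}(\log m)^{c/2}.$$

Once $m$ exceeds a polynomial threshold, this is at most $m$, and also $S/\sqrt m\le\beta'$. Theorem 5 then gives (b). Since $\varepsilon$ is constant, the running time is polynomial.

*(b) implies (a).* For large $n$, Gaussian errors of level $S$ are $(1/2,S)$-concentrated with high probability. Use (b) to obtain $\mathrm{sd}(g-f^*)\le\beta/2$. Then add to $g$ the mean of $O(S^2/\beta^2)$ fresh residuals $y-g(x)$. By Chebyshev's inequality, this corrects the mean to within $\beta/2$. Each of the three steps can be given failure probability $\delta/3$.

*Corollary 7.* If $y\sim\mathcal N(\theta,S^2)$ with $|\theta|\le1\le S$, then

$$\mathbb E\,S^j\mathrm{He}_j(y/S)=\theta^j,\qquad\mathbb E\big(S^j\mathrm{He}_j(y/S)\big)^2\le C_jS^{2j}. \tag{11}$$

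Each query can thus be answered by averaging $h(x)S^j\mathrm{He}_j(y/S)$ over polynomially many fresh Gaussian samples. This proves (a), and hence (b). ∎

### Proof of Theorem 8

The hypotheses imply $\varepsilon\le1/6$ and $\alpha\ge m^{-1/2}$. All batches are therefore $(\alpha/2,\sigma)$-concentrated with probability $1-o(1)$, and each round has $M=\mathrm{poly}(m)$ candidates. The level $S_t$ of round $t$ satisfies

$$\Lambda\rho S_t\le Cm^{-3\varepsilon}(\log m)^{3/2}L_t. \tag{12}$$

Let $g$ be zero or an output of $\mathcal A$. By regularity, the expected oscillation of $f^*-g$ on $2m$ fresh points is at most $2(2m)^{1/p}\Lambda\,\mathrm{sd}(f^*-g)\le8\Lambda\,\mathrm{sd}(f^*-g)$. Suppose that

$$\Lambda\,\mathrm{sd}(f^*-g)\le m^{-3\varepsilon/2}L_t. \tag{13}$$

Then Markov's inequality bounds this oscillation by $b/2=m^{-\varepsilon}L_t/2$ with probability $1-o(1)$.

We show by induction that $g_{t-1}$ satisfies (13) at the start of round $t$. For $t=1$ this holds because $\Lambda\,\mathrm{sd}(f^*)\le m^{a+1/5}\sigma$ and $L_1\ge m^{a+1}\sigma$. Now condition on the earlier rounds and assume (13) for $g_{t-1}$.

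*A good candidate exists.* With probability $1-o(1)$, the function $f^*-g_{t-1}$ has oscillation at most $b/2$ on the two new batches, and $|f^*(x_1)|\le m^{a+1}\sigma$. One of the offsets $c$ then lies within $b/2$ of $f^*(x_1)$. For this offset, $|f^*(x_i)-h_c(x_i)|\le b$ on the training batch.

Apply Theorem 4 with $B=b$, conditionally on the covariates. For one guess, the responses given to $\mathcal A$ are within total variation distance $\delta/10$ of independent $\mathcal N(f^*(x_i),S_t^2)$ variables. Except with probability $1.1\delta+o(1)$, some candidate $g^\circ$ therefore has $\mathrm{sd}(g^\circ-f^*)\le\rho S_t$.

*It survives the filter.* By (12), $g^\circ$ satisfies (13) for large $m$. With probability $1-o(1)$, we thus have $\mathrm{osc}(g^\circ-g_{t-1})\le b\le L_t/2$ on the validation batch. Every survivor $g$ has $\mathrm{osc}(f^*-g)\le L_t/2+b/2\le L_t$ on that batch.

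*Selection succeeds.* The set of survivors does not depend on the order of the validation errors, so Lemma 11 applies. Together with Markov's inequality for $s(g^\circ-f^*)^2$, it gives

$$s(g_t-f^*)\le C(\rho S_t+S_t/\sqrt m)\le C\rho S_t,$$

except with probability $\delta/5$.

Regularity gives $\mathbb EW^2\le4\Lambda^4v^2$ in Lemma 14. Hence every candidate satisfies $\mathrm{sd}(g-f^*)^2\le6s(g-f^*)^2$, except with probability $M\exp(-m/(96\Lambda^4))=o(1)$. It follows that

$$\mathrm{sd}(g_t-f^*)\le C\rho S_t. \tag{14}$$

By (12) and $L_{t+1}=m^{-\varepsilon}L_t$, this implies (13) for the next round when $m$ is large. Each round fails with probability at most $2\delta$. Since $L_R=\sigma$, inequality (14) at $t=R$ is the claim. ∎

### Proof of Lemma 9

The first inequality follows from $\|P\|_1\le|c|\prod_l(1+|z_l|)$.

For the second, we adapt the Fejér kernel argument behind Esseen's concentration inequality. The extra step is to cancel the large roots of $P$ while keeping the kernel nonnegative.

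Suppose that the inequality fails. After scaling $P$, we have $\mathsf M(P)>1$ and $|\varphi(r)P(r)|\le1$ for all integers $|r|\le N$. Translating $\nu$ does not change $|\varphi|$, so we may assume $\nu([-1/N,1/N])\ge\alpha$. Write

$$|P(t)|=\mathsf M(P)\prod_{|z_l|<1}|t-z_l|\prod_{|z_l|\ge1}|1-t/z_l| .$$

Since $\varphi(0)=1$, we have $|P(0)|\le1<\mathsf M(P)$. At least one root therefore has modulus below one. For real $|t|\ge2$, each such root contributes a factor of at least $|t|/2\ge1$. Hence

$$|P(t)|\ge\frac{|t|}2\prod_{|z_l|\ge1}|1-t/z_l|\qquad(|t|\ge2). \tag{15}$$

For a root $z$ with $|z|\ge1$, let $z'$ be whichever of $\pm|z|$ is closer to $z$. For real $t$, we have $|z-z'|\le\sqrt2\,|\mathrm{Im}\,z|\le\sqrt2\,|t-z|$. Therefore

$$|1+e^{\mathrm i\pi t/z'}|\le\pi\frac{|t-z'|}{|z|}\le\pi(1+\sqrt2)\,|1-t/z|\le8\,|1-t/z| .$$

Define $G(t)=\prod_{|z_l|\ge1}(1+e^{\mathrm i\pi t/z_l'})$. Then $|G|\le2^J$ on the real line, and (15) gives

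$$|\varphi(r)G(r)|\le\frac{2\cdot8^J}{|r|}\qquad(2\le|r|\le N). \tag{16}$$

Expanding the product gives $G(t)=\sum_{h\in\mathcal H}e^{\mathrm iht}$, where $\mathcal H$ is a finite multiset of real numbers that contains $0$.

The Fejér kernel $F(u)=\sum_{|r|\le N}(1-\frac{|r|}{N+1})e^{\mathrm iru}$ is nonnegative. It is at least $(N+1)/2$ for $|u|\le1/N$, because $\cos1>1/2$. Keeping only the term $h=0$ gives the first inequality below, and (16) gives the second:

$$\frac{\alpha(N+1)}2\le\sum_{h\in\mathcal H}\int F(u+h)\,d\nu(u)=\sum_{|r|\le N}\Big(1-\frac{|r|}{N+1}\Big)\varphi(r)G(r)\le3\cdot2^J+4\cdot8^J\ln N .$$

The right side is below $4\cdot8^J\ln(eN)$, which is at most $\alpha N/2$ by (4). This is a contradiction. ∎

### Proof of Lemma 10

Let $\varphi(r)=\frac1m\sum_le^{\mathrm ir\omega\eta_l}$. Since $\omega\sigma\le1/N$, Lemma 9 applies to the empirical distribution of the numbers $\omega\eta_l$.

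The function $\varphi$ is nonzero at $J+1$ or more integers in $[-N,N]$. Otherwise, a monic polynomial of degree at most $J$ vanishing at all such integers would contradict Lemma 9.

Choose weighted Fekete nodes, that is, integers $r_0,\dots,r_J\in[-N,N]$ maximizing

$$\prod_k|\varphi(r_k)|\prod_{k<l}|r_k-r_l| .$$

The maximum is positive. Replacing $r_k$ by an integer $r\in[-N,N]$ multiplies this product by $|\varphi(r)\ell_k(r)/\varphi(r_k)|$, so that ratio is at most one. Lemma 9 now gives

$$\|\ell_k\|_1\le2^J|\varphi(r_k)|\le2^J. \tag{17}$$

Obtain $p_k$ by rounding the real and imaginary parts of $\varphi(r_k)$ away from zero to multiples of $m^{-1/2}$. Then $|\varphi(r_k)|\le|p_k|\le3$ and $|p_k-\varphi(r_k)|\le\sqrt{2/m}$. By (17), the guess is admissible.

Averaging (6) over the errors gives

$$\frac1m\sum_lc_j(\theta+\eta_l)=\mathrm{Re}\Big(\mathrm i^{-j}\sum_k\ell_{kj}\frac{\varphi(r_k)}{p_k}e^{\mathrm ir_k\omega\theta}\Big).$$

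Replacing each ratio $\varphi(r_k)/p_k$ by one changes this by at most $(J+1)2^J\sqrt{2/m}$.

Next let $U(r)=\sum_{j=0}^J(\mathrm ir\omega\theta)^j/j!$. We have $|r_k\omega\theta|\le B/L\le m^{-\varepsilon}$, so $|e^{\mathrm ir_k\omega\theta}-U(r_k)|\le1/m$. Replacing the exponentials by $U(r_k)$ therefore costs at most $(J+1)2^J/m$, by (17).

Finally, interpolation reproduces $U$ exactly, so $\sum_k\ell_{kj}U(r_k)=(\mathrm i\omega\theta)^j/j!$. Adding the two errors proves the lemma. ∎

### Proof of Lemma 11

Define $\varphi$ as in the previous proof. Fix a candidate $\mathbf g$ and an integer $1\le r\le N$. Put

$$t=r\omega\le1/L,\qquad\boldsymbol\Delta=\boldsymbol\theta-\mathbf g,\qquad s=s(\boldsymbol\Delta)\le L/2,\qquad\chi=\frac1m\sum_ie^{\mathrm it\Delta_i}.$$

Then $|\chi|^2=m^{-2}\sum_{i,l}\cos(t(\Delta_i-\Delta_l))$, and every argument of the cosine lies in $[-1,1]$. On that interval, $1-u^2/2\le\cos u\le1-0.45u^2$. Hence

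$$\tfrac34\le1-t^2s^2\le|\chi|\le1-0.45\,t^2s^2. \tag{18}$$

Also $\frac1m\sum_i|e^{\mathrm it\Delta_i}-\chi|^2=1-|\chi|^2\le t^2s^2$. Let $\lambda=6\sqrt{\ln(40NM/\delta)/m}$. By Lemma 13 and a union bound, with probability at least $1-\delta/10$, all pairs $(\mathbf g,r)$ satisfy

$$\Big|\frac1m\sum_ie^{\mathrm it(y_i-g_i)}-\varphi(r)\chi\Big|\le ts\lambda. \tag{19}$$

If $N\lambda>1/8$, the lemma is trivial because $s\le L/2$. Assume therefore that $N\lambda\le1/8$. Then $r$ times the error in (19) is at most $1/8$.

Lemma 9 with $P(t)=t$, together with $|\varphi(-r)|=|\varphi(r)|$, gives an $r\in[1,N]$ with $r|\varphi(r)|\ge1$. By (18) and (19), the largest score is at least $3/4-1/8$. If it is attained at $(\hat{\mathbf g},\hat r)$, then $\hat r|\varphi(\hat r)|\ge1/2$.

Let $\hat s=s(\boldsymbol\theta-\hat{\mathbf g})$, and let $s_0$ be the smallest such value among the candidates. Compare $\hat{\mathbf g}$ with that best candidate at the frequency $t=\hat r\omega$. By (18) and (19),

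$$|\varphi(\hat r)|(1-0.45t^2\hat s^2)+t\hat s\lambda\ge|\varphi(\hat r)|(1-t^2s_0^2)-ts_0\lambda .$$

Since $t|\varphi(\hat r)|\ge1/(2NL)$, this yields $0.45\hat s^2\le s_0^2+2NL\lambda(\hat s+s_0)$. It follows that $\hat s\le C(s_0+NL\lambda)$. ∎

## C Proof of the Lower Bound

We prove Theorem 12 by hiding a key in the distribution of the signal. Gaussian noise leaves the key readable, while a small fraction of corruptions erases it.

Let $A(x)=\frac\kappa{2J}\sum_{j=1}^Jx^j$. A *key* is a polynomial $V(x)=\sum_{j=1}^Jv_jx^j$ whose coefficients are multiples of $m^{-1/5}$ in $[0,\kappa/(2J)]$. There are at least $(\kappa/(2J))^Jm^{J/5}$ keys.

For a key $V$, put $U=A-V+AV$. This polynomial has nonnegative coefficients and no constant term, and $1-U=(1-A)(1+V)$. In particular, $1-U(1)\ge1-\kappa/2$. We may therefore let $J\theta$ and $J\eta$ be independent nonnegative integers with probability generating functions

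$$\frac{1+V(x)}{1+V(1)}\qquad\text{and}\qquad\frac{1-U(1)}{1-U(x)} .$$

Then $\theta\in[0,1]$ and $\Pr(\eta\ne0)\le\kappa/2$. The generating function of $J(\theta+\eta)$ is $(1-A(1))/(1-A(x))$, which does not depend on the key.

The key can be decoded from $m$ independent copies of $\theta+\mathcal N(0,S^2)$. By (11), the first $J$ moments of $\theta$ can be estimated with standard deviation $O(S^J/\sqrt m)=O(m^{-1/4})$. Inverting a fixed Vandermonde matrix gives the probabilities of the $J+1$ possible values of $\theta$ to the same accuracy. Each $v_j$ is a ratio of two of these probabilities, with denominator at least $1/2$. Rounding to the grid of mesh $m^{-1/5}$ thus recovers $V$ with probability $1-o(1)$, uniformly over keys.

Now draw a uniformly random key, draw $m$ independent pairs $(\theta_i,\eta_i)$, and run the procedure on $\mathbf y=\boldsymbol\theta+\boldsymbol\eta$. With probability $1-o(1)$, at most $\kappa m$ errors are nonzero. Given $\boldsymbol\theta$ and the multiset of errors, their order is uniform, so the procedure's guarantee applies.

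Decoding all $M$ outputs therefore produces a list that contains the key with probability at least $3/4-o(1)\ge1/2$. This list is independent of the key, because $\mathbf y$ is. Hence $M$ is at least half the number of keys. ∎
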